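# The Bandwidth Cost of Attack-Robust Target Coverage in One Round of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed attack-robust planner of Zhou, Tzoumas, Pappas, and Tokekar, the robots of a clique exchange the targets their actions cover in a single round, and then act. We determine, up to polylogarithmic factors, how many bits this round requires. Consider $N$ robots facing $\alpha$ worst-case attacks. Each has at most $b$ actions, for a fixed $b\ge2$. Each action covers an arbitrary subset of $n\ge N^4$ targets, and the coverage function has curvature at most $\nu$. Let $\kappa=\min\{\alpha+1,\,N-\alpha,\,1/(1-\nu)\}$. On one clique, the existing planner guarantees $1/(2\kappa)$ of the optimum, using unrestricted messages. We prove that with $NB$ bits in total, where $1\le B\le\kappa$, the best expected approximation ratio is $\sqrt{B/\kappa}$, up to factors polylogarithmic in $n$. Moreover, a constant ratio requires $B=\Omega(\kappa)$, although without attacks it requires no communication. The lower bound holds for all randomized one-round protocols. The matching protocol uses shared randomness and exponential local computation. Deterministic protocols cannot exceed the ratio $16/\kappa$ once $n\ge40N^5B$.

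## I. Introduction

Robots that expect to lose some of their sensors must find out whether their observations are redundant. Two examples are:

- *Tracking under jamming.* An adversary blinds some cameras, and spares those that watch the same targets.
- *Search in clutter.* Occlusions decide what each robot sees, so overlaps cannot be inferred from positions.

Zhou et al. [1] address such tasks with the algorithm DRM. It partitions the robots into cliques. Each clique then spends one communication round on sharing coverage information, and runs the robust planner of [2]. The single round is deliberate, because information about moving targets expires quickly.

The analysis in [1, Theorem 1] counts messages but not their length. On a shared channel, however, the duration of a round depends on the total number of bits sent, a concern raised in [1, Remark 1]. In this paper, we ask how far DRM's guarantee can be improved by *any* one-round protocol with a given number of bits. We study a single clique, so that bandwidth is the only obstacle.

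**Related work.** The planner of [2], which builds on [3], has approximation ratio at least

$$\frac12\max\Big\{1-\nu,\ \frac1{\alpha+1},\ \frac1{N-\alpha}\Big\}=\frac1{2\kappa}.\tag{1}$$

Liu et al. [4] obtain a guarantee of the same order on connected networks, using many rounds. The myopic rule, where each robot takes its individually best action, achieves $1-\nu$ without communication [1, Theorem 3]. Robustness under cardinality and connectivity constraints is studied in [5]–[7], and communication-efficient coordination without attacks in [8]. We know of no earlier lower bound on message length for the problem of [1].

The closest lower bounds concern attack-free problems: allocation with limited interaction [9], [10], and distributed maximum coverage [11]. They hide an important item among items that look alike to their holder, and we use this idea too. Their hardness relies on each player having many options. With $b$ actions per robot and no attacks, choosing at random already gives ratio $1/b$. Our instances have two actions per robot, and the attacks make them hard. We analyze them with the information-theoretic tools of [12].

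Our protocol combines target subsampling [13], [14], exponential prices for online packing [15], [16], and the reliability of random samples of an adaptive sequence [17].

**Contributions.** We consider coverage of arbitrary target sets, with one round and $NB$ bits in total.

A. *A lower bound for randomized protocols.* If $n\ge N^4$, every protocol has expected ratio $O(\sqrt{B\log(2\kappa)/\kappa})$, and a constant ratio requires $B=\Omega(\kappa)$ (Theorem 1).

B. *A lower bound for deterministic protocols.* If $n\ge40N^5B$, no deterministic protocol improves on (1) by more than a factor of 32 (Theorem 2).

C. *A matching protocol.* For fixed $b$ and $1\le B\le\kappa$, shared randomness and unrestricted local computation give expected ratio $\Omega(\sqrt{B/\kappa}/\log^7(2Nn))$ (Theorem 3).

The results are asymptotic, and we have not optimized constants. The hard instances do not use the rectangular footprints of the simulations in [1].

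## II. Problem Formulation

We specialize [1, Problem 1] to target coverage on one clique, and add a bandwidth constraint.

*a) Robots and actions:* The team is $\mathcal R=\{1,\dots,N\}$. Robot $i$ has a nonempty set $\mathcal X_i$ of at most $b$ actions, where $b\ge2$. Let $\mathcal X$ be the disjoint union of these sets. Each action covers a possibly empty subset of the targets $\{1,\dots,n\}$. Initially, only robot $i$ knows what its actions cover.

*b) Objective function:* For $\mathcal S\subseteq\mathcal X$, $f(\mathcal S)$ is the number of targets covered by $\mathcal S$. Its curvature [18] is

$$\nu_f=1-\min_{x:\,f(x)>0}\frac{f(\mathcal X)-f(\mathcal X\setminus\{x\})}{f(x)}.$$

We assume $\nu_f\le\nu$. The value $\nu=1$ imposes no restriction, and then $1/(1-\nu)=\infty$. By submodularity,

$$f(\mathcal S)\ge(1-\nu)\sum_{x\in\mathcal S}f(x).\tag{2}$$

*c) Attacks:* An assignment $\mathcal S$ contains one action per robot. The attacker sees $\mathcal S$ and removes up to $\alpha<N$ actions. With $m=N-\alpha$, the remaining value is

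$$\operatorname{val}(\mathcal S)=\min_{\mathcal W\subseteq\mathcal R,\ |\mathcal W|=m}f(\mathcal S(\mathcal W)),$$

where $\mathcal S(\mathcal W)$ denotes the actions of the robots in $\mathcal W$. Let $f^\star=\max_{\mathcal S}\operatorname{val}(\mathcal S)$.

*d) Communication:* The robots know $N,\alpha,\nu,b,n$, and may use private and shared random bits. They simultaneously broadcast one binary string each, possibly empty. Each robot then chooses its action, using its own input and all the messages. For an integer $B\ge1$, a *$B$-bit protocol* sends at most $NB$ bits in total, on every instance and for every outcome of the random bits. This includes all protocols that limit each robot to $B$ bits.

**Problem 1 (One-round attack-robust coverage).** Find a $B$-bit protocol with the largest *ratio*. The ratio is the minimum of $\mathbb E[\operatorname{val}(\mathcal S)]/f^\star$ over all instances with $f^\star>0$.

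Throughout, $\kappa=\min\{\alpha+1,\,m,\,1/(1-\nu)\}$.

## III. A Hard Family of Instances

Fix an integer $T\ge1$, and set

$$F=\Big\lfloor\sqrt{\kappa/(768TB)}\Big\rfloor,\qquad L=384FB,\qquad K=FL,\qquad h=K/4.$$

In this section we assume $F\ge1$. Note that $TK\le\kappa/2\le\kappa-1$.

### A. Roles of the robots

There are $T$ *squads*. Each has $K$ slots, divided into $L$ *groups* of $F$ slots. We give every slot its own block of $\lfloor N/(TK)\rfloor$ robots. Independently for each slot, a uniformly random robot of the block fills the slot. The chosen robots are the *key* robots.

Of the other robots, the first $\alpha+h-TK$ are *rich*. Each of their two actions covers $Fh$ targets that no other action covers. The remaining $m-h$ robots are *idle*, and their actions cover nothing.

### B. Actions of the key robots

Let $\Sigma$ be a set of $N^3$ labels. For each squad $t$, coordinate $j\le L$, and label $\lambda\in\Sigma$, create a separate *bundle* $(t,j,\lambda)$ of $F$ targets.

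A key robot of squad $t$ holds a vector $x\in(\Sigma^2)^L$ of label pairs. Its action $a\in\{1,2\}$ covers the bundles $(t,j,x_{j,a})$ for $j=1,\dots,L$. It also covers one target reserved for that robot and action.

The vectors are drawn independently for each squad, as follows. All draws are uniform and independent.

1. Draw a *hidden coordinate* $J\le L$. For each $j\ne J$, draw two pairs $u_j^0,u_j^1\in\Sigma^2$. Denote these data by $\omega$.
2. For each slot and each $j\neq J$, draw a bit $\xi_j$ and set $x_j=u_j^{\xi_j}$.
3. Draw a *group label* for each group. For each slot, draw a *personal label* and an index $\beta\in\{1,2\}$. The pair $x_J$ has the group label in position $\beta$ and the personal label in the other position.

We call action $\beta$ the robot's *decoy*. The decoys of a squad use only $O(L)$ bundles in total. Each non-decoy action typically contributes a bundle of its own.

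## IV. Performance Limits of One-Round Protocols

**Theorem 1 (Randomized protocols).** *Let $n\ge N^4$. For all integers $B,T\ge1$, there is a distribution over instances with two actions per robot and $f^\star>0$, under which every $B$-bit protocol satisfies*

$$\frac{\operatorname{val}(\mathcal S)}{f^\star}\le1200\sqrt{\frac{TB}{\kappa}}$$

*with probability at least $1-e^{-T/11}-1/N$. Consequently, every $B$-bit protocol has ratio $O(\sqrt{B\log(2\kappa)/\kappa})$, and ratio $\gamma$ requires $B=\Omega(\gamma^2\kappa/\log(2/\gamma))$.*

The square root arises as follows. A robot does not know $J$ when it speaks, so its message carries about $B/L$ bits on that coordinate. It can recognize its decoy only through the $F-1$ other robots of its group. It therefore learns little if $L\gg FB$. Choosing decoys loses a factor of order $F$, and the construction needs $\kappa\approx FL\approx F^2B$.

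**Remark 1.** Suppose $\alpha=0$ and each robot chooses uniformly at random. Every target of an optimal assignment is then covered with probability at least $1/b$, so a constant ratio costs no communication. In contrast, let $\nu=1$ and $N/4\le\alpha\le3N/4$, the range of attack numbers in the large-scale simulations of [1]. Then a constant ratio costs $\Omega(N^2)$ bits in total.

**Theorem 2 (Deterministic protocols).** *If $n\ge40N^5B$, every deterministic $B$-bit protocol has ratio at most $16/\kappa$, even with two actions per robot.*

Thus a deterministic protocol that improves on (1) by more than a factor of 32 needs $B>n/(40N^5)$. For a given team, its bandwidth must grow linearly with the number of targets.

## V. A Matching Protocol: SRC

We now present *Sampled Robust Coverage* (SRC). A few randomly chosen robots broadcast samples of their target sets. From these samples, every robot computes the same sequence of prices, which it uses to choose its own action.

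Assume $1\le B\le\kappa$, and set

$$\Lambda=100b\lceil\log_2(2Nn)\rceil,\qquad \rho=2\Lambda^3\sqrt{\kappa/B}.$$

All random choices below use the shared bits.

### A. Guessing the scale (Step 1 of SRC)

Draw powers of two $v\in[1,n]$ and $h\in[1,m]$, uniformly and independently. Set

$$w=2v/\Lambda^2,\qquad\tau=w/\rho,\qquad\ell=\lfloor h/\Lambda\rfloor+1.$$

There are three cases.

1. If $\min\{h,1/(1-\nu)\}\le\rho$, all robots act myopically.
2. Otherwise, if $h\ge\Lambda\alpha$, all robots choose independent uniform actions.
3. Otherwise, the robots run Steps 2 and 3.

No messages are sent in the first two cases.

### B. Broadcasting samples (Step 2 of SRC)

Set

$$s=\tau\min\Big\{1,\frac4{(1-\nu)h}\Big\},\quad r=\frac{8h}{w},\quad u=\frac{32h}{\rho},\quad p=\frac{640\Lambda}{\rho},\quad z=\frac{\Lambda^2\kappa}{\rho}.$$

A robot is *large* if one of its actions covers at least $s$ targets. A large robot takes such an action and stays silent.

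Split each target into $G=8N\Lambda^2$ copies, and retain each copy independently with probability $r/G\le1$. The *sample* $\hat x$ of an action $x$ consists of the retained copies of its targets.

Next, draw a schedule. It has one *stage* for each power of two $d$ with $h/4\le d<N$, in decreasing order. A stage consists of $8N$ *calls*. Each call names an independent uniform robot, and is independently *marked* with probability $p$.

Every robot that is not large and is named in a marked call broadcasts the samples of its actions. Two rules enforce the budget. A robot stays silent if one of its samples has more than $z$ elements. All robots stay silent if more than $512N\Lambda^2/\rho$ calls are marked.

### C. Choosing actions (Step 3 of SRC)

Let $\mathcal U$ be the collection of all sets of at most $u$ copies. A set $U\in\mathcal U$ *absorbs* an action $x$ if $|\hat x\setminus U|\le\Lambda$. Each $U$ has a counter $y(U)$, initially zero. Define

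$$\Phi=\sum_{U\in\mathcal U}2^{y(U)},\qquad \operatorname{price}(x)=\frac1\Phi\sum_{U\text{ absorbs }x}2^{y(U)}.$$

A robot is *active* if it is not large and has not yet committed to an action.

**Algorithm 1: Action selection.** Process the calls in order. At a call to robot $i$ in stage $d$:

1. Skip the call if $i$ is not active, or if this stage already has at least $4pd$ commitments at marked calls.
2. Let $x$ be a cheapest action of $i$, with ties broken by index. If $\operatorname{price}(x)\le2\ell/d$, robot $i$ commits to $x$.
3. If $i$ commits and the call is marked, add one to $y(U)$ for each $U$ that absorbs $x$.

Robots still active at the end choose arbitrarily.

Algorithm 1 needs no further communication. The counters and stage quotas depend only on robots named in marked calls. Unless a budget rule is triggered, everyone can simulate all calls to those robots, including their unmarked calls. Each robot therefore knows the prices at its own calls.

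### D. Performance analysis of SRC

**Theorem 3 (Approximation performance of SRC).** *For $1\le B\le\kappa$, SRC is a $B$-bit protocol, and on every instance*

$$\mathbb E[\operatorname{val}(\mathcal S)]\ge\frac{1}{4\Lambda^7}\sqrt{\frac B\kappa}\;f^\star.$$

For fixed $b\ge2$, $n\ge N^4$, and $1\le B\le\kappa$, Theorems 1 and 3 determine the optimal ratio in Problem 1 up to a factor polylogarithmic in $n$.

**Remark 2.** The collection $\mathcal U$ is exponentially large, and a single speaker may send more than $B$ bits. SRC shows that Theorem 1 is nearly tight for total bandwidth. It is not intended as a practical planner.

## VI. Conclusion

For coverage of arbitrary target sets in one round, the best ratio follows the law $\sqrt{B/\kappa}$, up to polylogarithmic factors. With shared randomness and unrestricted computation, one bit per robot on average improves the dependence on $\kappa$ in (1) from $1/\kappa$ to $1/\sqrt\kappa$, up to those factors. A constant ratio requires order $\kappa$ bits per robot.

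We leave open the trade-offs for several rounds, for polynomial-time robots, for a cap on each individual message, and for rectangular footprints.

## Appendix

### A. Proof of Theorem 1

For distributions $P,Q$, let $\Delta(P,Q)=1-\sum_a\sqrt{P(a)Q(a)}$ be the squared Hellinger distance. We use four standard facts (see [12]). Information is measured in bits.

- (H1) $\Delta$ is jointly convex.
- (H2) $\Delta(\prod_iP_i,\prod_iQ_i)\le\sum_i\Delta(P_i,Q_i)$.
- (H3) The total variation distance between $P$ and $Q$ is at most $\sqrt{2\Delta(P,Q)}$.
- (H4) If $\xi$ is a uniform bit and $M$ has law $P_\xi$ given $\xi$, then $I(\xi;M)\ge\Delta(P_0,P_1)$.

If $F=0$, the claimed bound exceeds one and is trivial. Otherwise, we use the distribution of Section III.

**Step 1: Validity and values.** The numbers of rich and idle robots are nonnegative, since $TK\le\kappa-1$. The construction uses at most $TKN^3+2NFh\le N^4$ targets. Every action of a key robot covers $K+1\le\kappa$ targets, one of which is reserved for it. Hence $1-\nu_f\ge1/\kappa\ge1-\nu$, whatever the labels are.

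Any $m$ survivors include at least $h$ robots that are not idle, so $f^\star>0$. With probability at least $1-TK^2/N^3\ge1-1/N$, the personal labels within each squad are distinct. In that event, let every key robot avoid its decoy. The survivors then include either a rich robot or $h$ key robots with distinct personal bundles. Thus $f^\star\ge Fh$.

Say that a squad *succeeds* if fewer than $h$ of its robots choose decoys. If some squad does not succeed, the attacker can spare $h$ of its decoys together with all idle robots. These cover at most

$$F\big(4(L-1)+L\big)+h\le21h$$

targets. When the personal labels are distinct, this gives $\operatorname{val}(\mathcal S)/f^\star\le21/F\le1200\sqrt{TB/\kappa}$.

It remains to show that all squads succeed with probability at most $e^{-T/11}$. The instance distribution does not depend on the protocol. We may therefore fix all of the protocol's random bits.

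**Step 2: Message entropy.** For a robot $i$ in a block, let $\eta_i$ be the entropy of its message when it holds a uniform vector $x\in(\Sigma^2)^L$ for its squad.

Giving such a vector to every robot in every block, and empty actions to the others, produces a valid instance. The bandwidth constraint applies to that instance. A string of length $k$ has a prefix-free encoding of length $2k+1$, so

$$\sum_i\eta_i\le2NB+N\le3NB.$$

The blocks contain at least $N/2$ robots. Hence, for at least half of the squads, the average of $\eta_i$ over the squad's blocks is at most $12B$. Call these squads *light*.

**Step 3: A message says little about the hidden coordinate.** Let $P_i^\omega(Z)$ be the law of robot $i$'s message given $\omega$ and $x_J=Z$. The remaining randomness is in the bits $\xi_j$. For uniform $Z,Z'\in\Sigma^2$, independent of each other and of $\omega$, we claim

$$\mathbb E\,\Delta\big(P_i^\omega(Z),P_i^\omega(Z')\big)\le\eta_i/L.\tag{3}$$

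To prove this, draw two independent uniform pairs $u_j^0,u_j^1$ for *every* coordinate, and call the collection $\mathbf u$. Draw independent uniform bits $\xi_1,\dots,\xi_L$. Let $M$ be the message on input $(u_j^{\xi_j})_j$. This input is uniform, so $H(M)=\eta_i$. Since the bits are independent given $\mathbf u$,

$$\sum_{j=1}^LI(\xi_j;M\mid\mathbf u)\le I(\xi_1,\dots,\xi_L;M\mid\mathbf u)\le\eta_i.$$

By (H4), the $j$th summand is at least the left side of (3) conditioned on $J=j$, with $u_j^0,u_j^1$ serving as $Z,Z'$. Averaging over $j$ proves (3).

**Step 4: A robot can hardly identify its decoy.** Fix a light squad $t$. Let $Y_t$ consist of the identities of its key robots, its data $\omega$, and its key robots' messages. Consider any rules by which each of these robots chooses an action from $Y_t$ and its own input.

Fix a slot in a group $g$. Condition on the identities, on $\omega$, and on this slot's input, and write its hidden pair as $(\lambda_1,\lambda_2)$. The index $\beta$ is still uniform, and the group label is $\lambda_\beta$.

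Under this conditioning, the slot's own message is fixed. The messages of the other groups are independent of $\beta$ and of the messages of $g$. Given $\beta$, the other robots $i\in g$ send independent messages with laws $Q_i^\omega(\lambda_\beta)$. Here $Q_i^\omega(\lambda)$ is the average of $P_i^\omega$ over robot $i$'s personal label and decoy index, when the group label is $\lambda$.

We now average over $\omega$ and over the independent uniform labels $\lambda_1,\lambda_2$. Complete each of the two labels to a pair, using independent personal labels and decoy indices. The resulting pairs are independent and uniform. Thus (H1) and (3) give

$$\mathbb E\,\Delta\big(Q_i^\omega(\lambda_1),Q_i^\omega(\lambda_2)\big)\le\eta_i/L.$$

By (H2), (H3), and Jensen's inequality, the robot avoids its decoy with probability at most

$$\frac12+\frac12\sqrt{\frac2L\,\mathbb E\sum_{i\in g}\eta_i},$$

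where the expectation is over the identities.

Because the squad is light, $\mathbb E\sum_{i\in g}\eta_i$ averages to at most $12FB$ over its groups. By concavity, the expected fraction of its robots that avoid their decoys is at most

$$\frac12+\sqrt{\frac{6FB}{L}}=\frac58.$$

Success requires a fraction above $3/4$. By Markov's inequality, it has probability at most $5/6$.

**Step 5: Combining the squads.** Let $\psi_t(Y_t)$ be the largest conditional probability, given $Y_t$, that squad $t$ succeeds. The maximum is over all maps from a robot's own input to its action, one map per slot. Step 4 gives $\mathbb E\,\psi_t\le5/6$ for each light squad.

The tuple $(Y_1,\dots,Y_T)$ determines all messages, including those of rich and idle robots. Given this tuple, each robot's action depends only on its own input, and the squads remain independent. The $Y_t$ are also independent of one another. Therefore

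$$\Pr[\text{all squads succeed}]\le\prod_t\mathbb E\,\psi_t\le(5/6)^{T/2}\le e^{-T/11}.$$

This proves the first assertion.

**Step 6: Consequences.** The ratio $\gamma$ of any $B$-bit protocol now satisfies

$$\gamma\le1200\sqrt{TB/\kappa}+e^{-T/11}+1/N.$$

Taking $T=\lceil11\ln(2\kappa)\rceil$ and using $\kappa\le N$ gives the first consequence.

For the second, take $T=\lceil11\ln(3/\gamma)\rceil$. If $N\ge3/\gamma$, then $\gamma/3\le1200\sqrt{TB/\kappa}$, as required. Otherwise $\gamma^2\kappa<3$, and the claim follows from $B\ge1$. ∎

### B. Proof of Theorem 2

We find many inputs that produce the same messages, in the spirit of the deterministic lower bound in [9]. We may assume $\kappa>16$. Set

$$h=\lfloor\kappa/2\rfloor,\qquad q=2h,\qquad g=8N^2B,\qquad s=hg.$$

**A code.** Identify a word $X\in\{1,\dots,8h\}^s$ with the $s$ targets $(j,X_j)$. The fraction of words that agree with a given word in at least $g$ positions is at most

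$$\binom sg(8h)^{-g}\le(e/8)^g\le2^{-g}.$$

Greedy selection therefore yields at least $2^g$ codewords, any two of which share fewer than $g$ targets. Any $h$ codewords cover at least $hs-\binom h2g\ge hs/2$ targets.

**Instances.** There are $q$ key robots, $m-h$ idle robots, and $\alpha-h$ rich robots. Each action of a rich robot covers $hs$ targets of its own. A key robot holds a pair $(X,Y)$ of codewords. Its first action covers $X$ and its second covers $Y$. Each of these actions also covers $g$ reserved targets.

The curvature is at most $1-1/(h+1)\le\nu$. The number of targets is at most $g(8h^2+4h+2Nh^2)\le40N^5B$.

**Identical messages.** Color the pair $(X,Y)$ by the tuple of messages sent when every key robot holds $(X,Y)$. There are at most $\chi=2^{3NB}$ colors.

Fix $q\chi$ codewords as candidates for $X$. For each $Y$, some $q$ of the candidates give the same color. There are at most $\chi(q\chi)^q$ choices of this color and these candidates. Moreover,

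$$(q+1)\log_2(q\chi)\le2N\cdot4NB=g,$$

so there are at least $(q\chi)^{q+1}$ codewords $Y$. Some choice thus occurs for $q$ of them.

We obtain distinct $X_0,\dots,X_{q-1}$ and distinct $Y_0,\dots,Y_{q-1}$ such that all pairs $(X_a,Y_c)$ have one color. A message depends only on its sender's input. Hence the messages are the same for every distribution of these pairs among the key robots. On such instances, each key robot's action is a function of its own pair.

**A bad instance.** Draw $a,c$ independently and uniformly modulo $q$, and consider two instances. In the first, key robot $i$ holds $(X_a,Y_{c+i})$. In the second, it holds $(X_{c+i},Y_a)$.

In both instances, each robot's pair is uniform. The common codeword belongs to the first action in one instance, and to the second action in the other. So the expected numbers of robots choosing the common codeword in the two instances sum to $q=2h$. In some instance, at least $h$ robots choose it.

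The attacker spares $h$ such robots and the idle ones, leaving $s+hg=2s$ targets. If all key robots had avoided the common codeword, any $m$ survivors would cover at least $hs/2$ targets. The ratio is therefore at most $4/h\le16/\kappa$. ∎

### C. Proof of Theorem 3

Let $X$ be a sum of independent Bernoulli variables, with mean $\mu$. Then $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. Hence

$$\Pr[X\ge2\mu+a]\le e^{-a},\qquad\Pr[X\le\mu/2-a]\le e^{-a}.\tag{4}$$

**Step 1: Bandwidth.** Only case 3 sends messages. In that case $h\le m$ and $h<\Lambda\alpha$, so

$$\rho<\min\{h,4/(1-\nu)\}\le\Lambda\kappa.\tag{5}$$

In particular, $z>1$. A copy's name, or a separator, takes $\lceil\log_2(Gn+1)\rceil\le\Lambda/4$ bits. A message thus has at most $b(z+1)\Lambda/4\le z\Lambda^2/200$ bits. The total is at most

$$\frac{512N\Lambda^2}{\rho}\cdot\frac{\Lambda^4\kappa}{200\rho}=0.64\,NB.$$

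**Step 2: A correct guess exists.** Assume $f^\star>0$, and fix an optimal assignment $\mathcal S^\star$. Let $v$ be the power of two in $(f^\star/2,f^\star]$. Then $f^\star/\Lambda^2<w\le2f^\star/\Lambda^2$.

We claim that there are a power of two $h\in[1,m]$ and a set $\mathcal D\subseteq\mathcal R$ such that

$$|\mathcal D|\le m-h,\qquad f(\mathcal S^\star(\mathcal W))>w\ \text{ for all }\mathcal W\subseteq\mathcal R\setminus\mathcal D\text{ with }|\mathcal W|\ge\ell.\tag{6}$$

Let $k=\lceil2\Lambda\ln N\rceil+1$, so that $kw<f^\star$. For $0\le j\le k$, define

$$a_j=m-\max\{|\mathcal W|:f(\mathcal S^\star(\mathcal W))\le jw\}.$$

Any $m$ optimal actions cover at least $f^\star$ targets, so $1\le a_j\le m$. Some $j<k$ has $a_{j+1}\ge(1-\frac1{2\Lambda})a_j$, since otherwise $a_k<Ne^{-k/(2\Lambda)}<1$.

Let $\mathcal D$ attain the maximum that defines $a_j$, and let $h$ be the power of two in $(a_j/2,a_j]$. Then $|\mathcal D|\le m-h$. Suppose $\mathcal W$ is disjoint from $\mathcal D$ and $f(\mathcal S^\star(\mathcal W))\le w$. Applying subadditivity to $\mathcal D\cup\mathcal W$ gives

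$$|\mathcal W|\le a_j-a_{j+1}\le\frac{a_j}{2\Lambda}<\frac h\Lambda<\ell.$$

This proves (6). Call the robots outside $\mathcal D$ *live*.

SRC draws this pair $(v,h)$ with probability at least $\Lambda^{-2}$. We show below that, given this draw, $\operatorname{val}(\mathcal S)\ge\tau$ with probability at least $1/2$. The theorem then follows from

$$\mathbb E[\operatorname{val}(\mathcal S)]\ge\frac{\tau}{2\Lambda^2}\ge\frac{f^\star}{2\Lambda^4\rho}.$$

**Step 3: The two silent cases.** In case 1, suppose first that $1/(1-\nu)\le\rho$. By (2), the myopic assignment satisfies $f(\mathcal S(\mathcal W))\ge(1-\nu)f(\mathcal S^\star(\mathcal W))$ for every $\mathcal W$. Its value is at least $f^\star/\rho\ge\tau$.

Suppose instead that $h\le\rho$. Any $m$ survivors include $h\ge\ell$ live robots. By (6), one of them has an action covering more than $w/h\ge\tau$ targets. Its myopic action covers at least as many.

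In cases 2 and 3 we have $h>\rho\ge2\Lambda^3$, and hence $\ell\le2h/\Lambda$.

In case 2, $\alpha+\ell\le3h/\Lambda$. The expected number of live robots that choose their optimal action is at least $h/b\ge100h/\Lambda$. By (4), at least $\alpha+\ell$ do so, except with probability at most $e^{-47}$. At least $\ell$ of them survive, and (6) gives $\operatorname{val}(\mathcal S)>w\ge\tau$.

**Step 4: Properties of the sample.** From now on we consider case 3. Here $32\le u\le h$, $p\le1$, and $ph=20u\Lambda$.

For $\mathcal Z\subseteq\mathcal X$, let $\hat f(\mathcal Z)=|\bigcup_{x\in\mathcal Z}\hat x|$. This is a binomial variable with mean $rf(\mathcal Z)$. By (4), all $\mathcal Z$ simultaneously satisfy

$$\tfrac12rf(\mathcal Z)-\tfrac12\Lambda|\mathcal Z|\le\hat f(\mathcal Z)\le2rf(\mathcal Z)+\tfrac12\Lambda|\mathcal Z|,\tag{7}$$

except with probability at most $2\sum_{j\ge1}(Nb\,e^{-\Lambda/2})^j<0.01$. Fix a sample that satisfies (7). It has three properties.

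*(P1) Each $U\in\mathcal U$ absorbs the optimal actions of fewer than $\ell$ live robots.* Otherwise, $\ell$ such actions would have $\hat f\le u+\ell\Lambda\le3h$. But (6) and (7) give $\hat f>4h-\ell\Lambda/2\ge3h$.

*(P2) If $f(\mathcal Z)\le\tau$, a single $U\in\mathcal U$ absorbs every action of $\mathcal Z$.* Start with $U=\emptyset$. While some $x\in\mathcal Z$ has $|\hat x\setminus U|>\Lambda$, add $\hat x$ to $U$. After $j$ additions, (7) applied to the added actions gives

$$j\Lambda\le|U|\le2r\tau+j\Lambda/2.$$

Hence $|U|\le4r\tau=u$ throughout, and the final $U$ is as required.

*(P3) A robot that is not large has no sample with more than $z$ elements.* By (5) and (7), each of its samples has size at most

$$2rs+\Lambda/2\le16\Lambda\kappa/\rho+\Lambda/2\le z.$$

There are at most $\Lambda/100$ stages, so the expected number of marked calls is at most $51.2N\Lambda^2/\rho$. By Markov's inequality, the limit on marked calls is exceeded with probability at most $0.1$.

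We analyze Algorithm 1 as if this limit were absent, and add $0.1$ to the failure probability. The decision at a call does not depend on that call's mark. We may therefore reveal each mark after the decision.

**Step 5: Few robots remain active.** We claim that if stage $d$ starts with at most $|\mathcal D|+2d$ active robots, then it ends with at most $|\mathcal D|+d$, except with probability at most $2e^{-\Lambda}$.

By (P1), the prices of the live robots' optimal actions always sum to less than $\ell$. Fewer than $d/2$ of these prices exceed $2\ell/d$. While more than $|\mathcal D|+d$ robots are active, more than $d$ active robots are live. During that time, and until the stage's quota is reached, each call produces a commitment with conditional probability at least $d/(2N)$.

If the stage ends with more than $|\mathcal D|+d$ active robots, it had fewer than $d$ commitments. There are two possibilities.

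- The quota was reached. Then at least $4pd$ of the stage's first $d$ commitments were marked. By (4), this has probability at most $e^{-2pd}$.
- The quota was not reached. Then $8N$ calls, each with conditional success probability at least $d/(2N)$, gave fewer than $d$ commitments. By comparison with a binomial variable and (4), this has probability at most $e^{-d}$.

Since $d\ge pd\ge ph/4\ge\Lambda$, the claim follows.

The first stage has $2d\ge N$, and the last has $d=h/4$. By induction over the stages, at most $|\mathcal D|+h/4\le m-3h/4$ robots remain active at the end, except with probability less than $0.01$.

**Step 6: No set absorbs many commitments.** A marked commitment in stage $d$ multiplies $\Phi$ by at most $1+2\ell/d$. The stage has at most $\lceil4pd\rceil\le5pd$ such commitments. Hence, at all times,

$$\Phi\le|\mathcal U|\exp\!\Big(10p\ell\cdot\frac{\Lambda}{100}\Big)\le\Phi_{\max},\qquad\text{where }\Phi_{\max}=|\mathcal U|\,e^{ph/5}.$$

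Fix $U\in\mathcal U$. Let $X$ count the marks among the first $h/2$ commitments absorbed by $U$. If there are fewer such commitments, pad with independent marks. Then $X$ is binomial with parameters $h/2$ and $p$.

If $U$ absorbs at least $h/2$ commitments, then $2^X\le2^{y(U)}\le\Phi_{\max}$. By Markov's inequality, this has probability at most

$$\Phi_{\max}\,\mathbb E\,2^{-X}=\Phi_{\max}(1-p/2)^{h/2}\le|\mathcal U|\,e^{-ph/20}.$$

Now $|\mathcal U|\le(Gn+1)^u\le e^{u\Lambda/4}$ and $ph=20u\Lambda$. By a union bound, every $U$ absorbs fewer than $h/2$ commitments, except with probability at most $e^{-u\Lambda/2}<0.01$.

**Step 7: The value after an attack.** The events of Steps 4–6 hold together with probability above $1/2$. Assume they do, and consider any $m$ survivors. By Step 5, at least $3h/4$ of them are large or committed.

Suppose at least $h/4$ are large. By monotonicity and (2), they cover at least $\max\{s,(1-\nu)sh/4\}\ge\tau$ targets.

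Otherwise, at least $h/2$ are committed. By Step 6, no $U$ absorbs all of their actions. By (P2), these actions cover more than $\tau$ targets.

In both cases $\operatorname{val}(\mathcal S)\ge\tau$. ∎
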